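\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\nsw}{NSW}
\DeclareMathOperator{\opt}{OPT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Approximating Nash Social Welfare by an Ascending Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Husi\'c and V\'egh showed that Nash social welfare can be approximated in polynomial time within a factor $256\gamma^3$ for Rado valuations and $16\gamma$ for additive valuations, when the agents' weights lie in $[1,\gamma-1]$. We give a short, elementary proof that replaces both factors by $3$. The algorithm is a single loop: an agent who is below her target value either buys one item and raises its price, or lowers her target. Two invariants give both the approximation guarantee and the running time. There is no matching phase, no relaxation and no rounding of a fractional solution.

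The proof works for arbitrary positive rational weights and all integer-valued monotone submodular valuations given by value oracles. The algorithm is deterministic and weakly polynomial, with ratio arbitrarily close to $e$. In the same setting, a different bid formula brings the ratio arbitrarily close to $2$.
\end{abstract}

\section{Introduction}

In the Nash social welfare (NSW) problem, $m$ indivisible items $\G$ are to be divided among $n$ agents $\A$. Agent $i$ has a valuation $v_i:2^{\G}\to\R_+$ and a weight $w_i>0$. We seek a partition $(S_i)_{i\in\A}$ of $\G$ that maximizes
\[
\nsw(S)=\Big(\prod_{i\in\A}v_i(S_i)^{w_i}\Big)^{1/\sum_i w_i}.
\]
The maximum is denoted by $\opt$, and an $\alpha$-approximation is a partition of value at least $\opt/\alpha$. An instance is \emph{symmetric} if all weights are equal.

Our subject is the main theorem of Garg, Husi\'c and V\'egh~\cite{GHV}. It concerns \emph{Rado valuations} (Definition~\ref{def:rado}), a class of submodular valuations that contains additive valuations, assignment valuations and weighted matroid rank functions.

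\begin{theorem}[\cite{GHV}]\label{thm:ghv}
Let $\gamma\ge2$ and let all weights lie in $[1,\gamma-1]$. In polynomial time, NSW can be approximated within $256\gamma^3$ for Rado valuations and within $16\gamma$ for additive valuations. For symmetric instances with Rado valuations, it can be approximated within $256e^{3/e}$.
\end{theorem}

\paragraph{Earlier proofs}
The original proof has five phases. It reserves $n$ items by a matching, solves an Eisenberg--Gale program on the other items exactly by the ellipsoid method, sparsifies the solution, and rounds it while rearranging the matching. Li and Vondr\'ak~\cite{LV} extended this scheme to symmetric instances with submodular valuations; see also~\cite{CKMV}.

The simplest earlier proof that we know is due to Garg, Husi\'c, Li, V\'egh and Vondr\'ak~\cite{GHLVV}. Their algorithm reserves $n$ items by a matching, runs a local search on the other items with modified (``endowed'') valuations, and then matches the reserved items again. The analysis bounds the length of the local search, derives prices from its outcome, and removes the endowments by a rematching lemma based on alternating paths. An averaging step then compares the result with the optimum. For submodular valuations the ratio is $4+\eps$ in the symmetric case and $e(\omega+2+\eps)$ in general, where $\omega$ is the largest weight divided by the average weight.

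Ratios independent of the weights have been obtained by solving and rounding a configuration LP. Feng and Li~\cite{FL} achieve $e^{1/e}+\eps$ for additive valuations, and a compact relaxation with the same ratio appears in~\cite{FHL}. For submodular valuations, Feng, Hu, Li and Zhang~\cite{FHLZ} achieve $233+\eps$. Bei, Feng, Hu, Li and Zhang~\cite{BFHLZ} reduce this to $3.56+\eps$, the best earlier ratio that we are aware of.

\paragraph{Our contributions}
We prove Theorem~\ref{thm:ghv} with an auction that has one phase and treats all items alike. We assume throughout that the weights are rational, and write $U=\max\{2,\max_i v_i(\G)\}$.

\begin{theorem}[Main]\label{thm:main}
For every $\eps\in(0,1]$ there is a deterministic $e^{1+\eps}$-approximation algorithm for NSW with arbitrary positive weights and integer-valued monotone submodular valuations given by value oracles. Its running time is polynomial in $n$, $m$, $\log U$, $1/\eps$ and the encoding length of the weights.
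\end{theorem}

Rado valuations are submodular and can be evaluated in polynomial time. Taking $\eps=1/12$ therefore gives all three statements of Theorem~\ref{thm:ghv} with the factor $3$, for every $\gamma$. The proof of Theorem~\ref{thm:main} uses only diminishing marginal values and the inequality $1+x\le e^x$. It needs neither of the two matchings of~\cite{GHLVV}, and it needs no endowments, rematching lemma or averaging step.

Changing one formula in the auction gives a better constant. This refinement plays no part in the proof of Theorem~\ref{thm:ghv}.

\begin{theorem}\label{thm:two}
Theorem~\ref{thm:main} holds with the ratio $2e^{\eps}$ in place of $e^{1+\eps}$.
\end{theorem}

The number of steps of the auction depends on the bit length of the values. The same is true of the algorithm for Rado valuations in~\cite{GHV}, but not of the algorithm in~\cite{GHLVV}. For additive valuations, the ratio of~\cite{FL} is better than ours.

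\subsection{Main ideas}

Suppose that we have an allocation and item prices $p$ such that unallocated items are free, and the bundle of each agent $i$ maximizes
\[
w_i\ln v_i(S)-p(S)
\]
up to an additive error $w_i$. Compare her bundle with the one she has in an optimal partition, and sum over the agents. The prices cancel, so the allocation is an $e$-approximation.

We look for such prices by an ascending auction. It is tempting to let an agent bid the increase in $w_i\ln v_i$ that an item brings her. She would then bid far too much while her bundle is still small. Instead, she measures marginal values against a \emph{target} $u_i$, which starts high and only falls. For an item of marginal value $\Delta$ she is willing to pay
\[
w_i\ln(1+\Delta/u_i).
\]
She acts only while her bundle is worth less than her target, and she lowers the target only if no item is worth its price.

At the moment she lowers the target, no set offers her much more than $w_i\ln u_i$ net of its price. This stays true as prices rise. In the other direction, all her items except the newest were bought before she reached the target, so together they cost at most $w_i$. The newest item may be very expensive, but then the logarithm of its value makes up for its price. The bid is nearly linear for small items and logarithmic for large ones, which is why large items need no separate matching.

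\subsection{Further related work}

\paragraph{Ascending auctions}
Raising prices in small increments, keeping every sold item allocated, and cancelling prices in the analysis are classical ideas~\cite{KC,DGS,Ber}. For the sum of submodular valuations, Lehmann, Lehmann and Nisan~\cite{LLN} obtain the factor $2$ from marginal values. Fu, Kleinberg and Lavi~\cite{FKL} obtain it from an ascending process in which bidders never give items back. Charging the items of a bundle their successive marginal values is also standard~\cite{DNS}. One monotone parameter per agent drives the primal--dual algorithms of Chakrabarty and Goel~\cite{CG} for budgeted allocation and of Kell and Sun~\cite{KS} for concave functions of additive valuations. What we add to these ideas is the logarithmic bid against a falling target, together with its analysis.

\paragraph{Nash social welfare}
Our price certificate is weak duality for the configuration LP of~\cite{FL,FHLZ}, although we never use that LP. For additive valuations and their close relatives, prices are central to~\cite{CGk,BKV}, and~\cite{GHVauction} uses an auction to compute a fractional equilibrium that is then rounded. The relaxation in~\cite{FHL} treats values linearly below a level chosen for each agent and logarithmically above it. The bid in Section~\ref{sec:improved} has a similar shape. For submodular valuations, ratios below $e/(e-1)$ are NP-hard to achieve~\cite{GKK}. For subadditive valuations and a recent account of the area, see~\cite{CFHLZ}.

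\paragraph{Organization of the paper}
Section~\ref{sec:prelim} contains the definitions and two elementary inequalities. Section~\ref{sec:overview} presents the auction and derives Theorems~\ref{thm:main} and~\ref{thm:ghv} from two invariants, which are proved in Section~\ref{sec:invariants}. Section~\ref{sec:rado} verifies the known facts about Rado valuations that we use. Section~\ref{sec:improved} proves Theorem~\ref{thm:two}, and Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We scale the weights so that $\sum_i w_i=1$. For a vector $p$ and a set $S$ we write $p(S)=\sum_{j\in S}p_j$.

\subsection{Valuation functions}

All valuations satisfy $v(\emptyset)=0$ and are \emph{monotone}, meaning that $v(X)\le v(Y)$ for $X\subseteq Y$. The marginal value of an item is $v(j\mid X)=v(X\cup\{j\})-v(X)$; it is zero for $j\in X$. A valuation is \emph{submodular} if $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$. Equivalently, $v(j\mid Y)\le v(j\mid X)$ whenever $X\subseteq Y$. Adding the items of $S$ to $X$ one at a time then gives
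\begin{equation}\label{eq:submod}
v(S)\le v(X\cup S)\le v(X)+\sum_{j\in S}v(j\mid X).
\end{equation}

\begin{definition}[\cite{GHV}]\label{def:rado}
A \emph{Rado valuation} is specified by a bipartite graph $(\G,V;E)$, edge costs $c\in\Z^E$, and a matroid $\M$ on $V$ given by a rank oracle. The value $v(S)$ is the largest cost of a matching whose endpoints in $\G$ lie in $S$ and whose endpoints in $V$ are independent in $\M$.
\end{definition}

Additive valuations arise when $E$ is itself a matching and $\M$ is free. Rational costs can be made integral, because scaling a valuation does not affect approximation ratios.

\subsection{Simple bounds}

\begin{lemma}\label{lem:simple}
Let $x_1,\dots,x_k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $1+\sum_t x_t\le\prod_t(1+x_t)$.
\item If $k\ge1$ and $x_1+\dots+x_{k-1}\le1$, then $\prod_t(1+x_t)\le e\cdot\max\{1,\sum_t x_t\}$.
\end{enumerate}
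\end{lemma}
\begin{proof}
For (i), expand the product. For (ii), let $a=x_1+\dots+x_{k-1}$ and $y=\max\{1,a+x_k\}$. The first $k-1$ factors have product at most $e^a$. Since $a\le1\le y$, the last factor satisfies
\[
1+x_k\le y+(1-a)\le y(2-a)\le ye^{1-a}.\qedhere
\]
\end{proof}

\section{Overview of the approach}\label{sec:overview}

\subsection{The auction}

Prices will be integers, so we scale the weights up until one unit of price is negligible. Let
\[
L=\lceil\log_2U\rceil,\qquad
N=\lceil1/\eps\rceil\,(m+4n+2nL),\qquad
\rho_i=1+\frac1{\lceil Nw_i\rceil}.
\]
For agent $i$, one unit of price is worth a factor $\rho_i$ in value. Her scaled weight, which appears only in the analysis, is $b_i=1/\ln\rho_i$. Let $B=\sum_i b_i$. Since $1/(k+1)\le\ln(1+1/k)\le1/k$ for $k\ge1$,
\begin{equation}\label{eq:b}
\rho_i^{b_i}=e,\qquad b_i\ge1,\qquad Nw_i\le b_i\le Nw_i+2,\qquad B\le N+2n.
\end{equation}

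\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Start with bundles $X_i=\emptyset$, targets $u_i=U$ and prices $p_j=0$.

\smallskip
While some agent $i$ has $v_i(X_i)<u_i/\rho_i$, select such an agent and perform one step:
\begin{description}[leftmargin=2.5em,labelindent=1em,topsep=4pt,itemsep=2pt]
\item[Buy.] If some item $j$ satisfies
\[
1+\frac{v_i(j\mid X_i)}{u_i}\ge\rho_i^{\,p_j+1},
\]
move one such item to $X_i$, taking it from its owner if it has one, and increase $p_j$ by $1$.
\item[Lower.] Otherwise, divide $u_i$ by $\rho_i$.
\end{description}
Return the bundles $X_i$, giving the unsold items to an arbitrary agent.
\end{minipage}}
\end{center}

Prices never fall and targets never rise. An item of $X_i$ has marginal value zero for $i$, so nobody buys her own item. An item with a positive price always has an owner, and hence
\begin{equation}\label{eq:sold}
\sum_i p(X_i)=p(\G).
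\end{equation}

\subsection{Two invariants}

Write $z_i=\max\{u_i,v_i(X_i)\}$, and note that $0<z_i\le U$. The following lemmas hold initially and after every iteration. The first says that a set worth much more than the target is expensive. The second says that no agent has paid too much for her bundle. Both are proved in Section~\ref{sec:invariants}.

\begin{lemma}\label{lem:bargain}
For every agent $i$ and every $S\subseteq\G$, we have $v_i(S)\le u_i\,\rho_i^{\,p(S)+|S|+1}$.
\end{lemma}

\begin{lemma}\label{lem:overpay}
For every agent $i$, we have $u_i\,\rho_i^{\,p(X_i)}\le e\,z_i$.
\end{lemma}

\begin{corollary}\label{cor:key}
Initially and after every iteration, each partition $(S_i)_{i\in\A}$ of $\G$ satisfies
\[
\prod_i v_i(S_i)^{b_i}\le e^{B+m+n}\prod_i z_i^{b_i}.
\]
\end{corollary}
\begin{proof}
The two lemmas and $\rho_i^{b_i}=e$ give
\[
v_i(S_i)^{b_i}\le(ez_i)^{b_i}\,e^{\,p(S_i)-p(X_i)+|S_i|+1}.
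\]
Multiply over all agents. The prices cancel by~\eqref{eq:sold}.
\end{proof}

\subsection{Running time and approximation guarantee}

Corollary~\ref{cor:key} keeps the targets from falling far, and this in turn bounds the prices. Let
\[
K=(N+2n)(L+2)+m+n.
\]

\begin{lemma}\label{lem:time}
If $\opt>0$, the auction stops after at most $(m+n)K$ iterations.
\end{lemma}
\begin{proof}
Suppose that agent $i$ is selected after having lowered her target $\ell$ times. Then $z_i=u_i=U\rho_i^{-\ell}$, so $z_i^{b_i}=U^{b_i}e^{-\ell}$. By integrality, every agent has value at least $1$ in an optimal partition. Corollary~\ref{cor:key} therefore gives $1\le e^{B+m+n}U^Be^{-\ell}$, so that
\[
\ell\le B(1+\ln U)+m+n\le K-B.
\]
As $B\ge1$, no agent lowers her target more than $K$ times. If instead $i$ buys an item, its new price is at most
\[
b_i\ln(1+U/u_i)\le b_i\ln(2U/u_i)\le b_i+\ell\le K.
\]
Thus no item is bought more than $K$ times.
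\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the auction, leaving the loop after $(m+n)K$ iterations if it has not ended by then. An iteration takes $O(m+n)$ value queries and comparisons. Each $\rho_i$ is a rational number with $O(\log N)$ bits, and every exponent is at most one more than the number of iterations. All tests can therefore be carried out exactly in polynomial time.

If $\opt=0$, every partition is optimal. Otherwise, let $(S_i)$ be an optimal partition. By Lemma~\ref{lem:time}, the loop ends with $v_i(X_i)\ge u_i/\rho_i>0$ for all $i$. Hence $z_i\le\rho_iv_i(X_i)$, that is, $z_i^{b_i}\le e\,v_i(X_i)^{b_i}$. With $d_i=\ln\big(v_i(S_i)/v_i(X_i)\big)$, Corollary~\ref{cor:key} yields
\[
\sum_i b_id_i\le B+m+2n\le N+m+4n.
\]
We have $d_i\ge-\ln U\ge-L$, and $0\le b_i-Nw_i\le2$ by~\eqref{eq:b}. Therefore
\[
N\sum_i w_id_i\le\sum_i b_id_i+2nL\le N+m+4n+2nL\le(1+\eps)N.
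\]
This says that $\opt\le e^{1+\eps}\prod_i v_i(X_i)^{w_i}$. Handing out the unsold items decreases no value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghv}]
Rado valuations, and in particular additive ones, are integer-valued, monotone and submodular, and can be evaluated in polynomial time (Lemma~\ref{lem:rado}). No value exceeds the sum of the absolute edge costs, so $\log U$ is polynomial in the input size. Theorem~\ref{thm:main} with $\eps=1/12$ gives the ratio $e^{13/12}<3$, which is below all three claimed ratios.
\end{proof}

\section{Proofs of the two invariants}\label{sec:invariants}

\begin{proof}[Proof of Lemma~\ref{lem:bargain}]
Initially $v_i(S)\le U=u_i$. Raising a price preserves the inequality, so we only need to check a step in which $i$ lowers her target. Just before that step, $v_i(X_i)\le u_i$ and every item fails the buying test. By~\eqref{eq:submod} and Lemma~\ref{lem:simple}(i),
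\[
\frac{v_i(S)}{u_i}
\le1+\sum_{j\in S}\frac{v_i(j\mid X_i)}{u_i}
\le\prod_{j\in S}\Big(1+\frac{v_i(j\mid X_i)}{u_i}\Big)
\le\rho_i^{\,p(S)+|S|}.
\]
The step multiplies the left-hand side by $\rho_i$, which accounts for the extra $1$ in the exponent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overpay}]
If $X_i=\emptyset$, the claim follows from $u_i\le z_i$. Otherwise, list the items of $X_i$ as $j_1,\dots,j_k$ in the order in which they were last bought. Put $Y_t=\{j_1,\dots,j_t\}$ and $x_t=v_i(j_t\mid Y_{t-1})/u_i$, so that $x_1+\dots+x_t=v_i(Y_t)/u_i$.

The last purchase of $j_t$ was made by $i$, and it set $p_{j_t}$ to its current value. Just before this purchase she had a bundle $X'\supseteq Y_{t-1}$ and a target $u'\ge u_i$. The buying test and submodularity give
\[
\rho_i^{\,p_{j_t}}\le1+\frac{v_i(j_t\mid X')}{u'}\le1+x_t.
\]

Now consider the last iteration in which $i$ was selected, and let $X''$ and $u''$ be her bundle and target at its start. This iteration is no earlier than the last purchase of $j_k$, so $Y_{k-1}\subseteq X''$. Her current target is either $u''$ or $u''/\rho_i$. By the selection rule,
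\[
v_i(Y_{k-1})\le v_i(X'')<u''/\rho_i\le u_i.
\]
Thus $x_1+\dots+x_{k-1}\le1$, and Lemma~\ref{lem:simple}(ii) gives
\[
\rho_i^{\,p(X_i)}\le\prod_t(1+x_t)\le e\cdot\max\{1,v_i(X_i)/u_i\}=e\,z_i/u_i.\qedhere
\]
\end{proof}

\section{Rado valuations and submodular functions}\label{sec:rado}

The lemma below is known. In fact, \cite{GHV} deduces the stronger property of M$^\natural$-concavity from a construction of Murota~\cite{Mur}. For completeness, we derive what we need directly from weighted matroid intersection.

\begin{theorem}[Edmonds; Frank~\cite{Fra}; see {\cite[Chapter~41]{Sch}}]\label{thm:intersection}
Let $(F,\I_1)$ and $(F,\I_2)$ be matroids given by independence oracles, and let $c\in\Z^F$. A common independent set of maximum cost can be found in polynomial time. Moreover, there are $c^1,c^2\in\R^F$ with $c=c^1+c^2$ and
\[
\max_{I\in\I_1\cap\I_2}c(I)=\max_{I\in\I_1}c^1(I)+\max_{I\in\I_2}c^2(I).
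\]
\end{theorem}

\begin{lemma}\label{lem:rado}
A Rado valuation $v$ is integer-valued, monotone and submodular, and $v(S)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The first two properties are clear from the definition. Fix $S\subseteq\G$, and let $F$ be the set of edges incident to $S$. Let $\I_1$ consist of the subsets of $F$ with at most one edge at each item. Let $\I_2$ consist of those whose endpoints in $V$ are distinct and independent in $\M$. Both are matroids, and $v(S)=\max_{I\in\I_1\cap\I_2}c(I)$. So $v(S)$ can be computed in polynomial time.

For $y\in\R_+^V$, let $R(y)$ be the largest $y$-weight of an independent set of $\M$. For an item $j$, let $\varphi_j(y)=\max(\{0\}\cup\{c_{jk}-y_k:jk\in E\})$. We claim that
\begin{equation}\label{eq:dual}
v(S)=\min_{y\in\R_+^V}\Big(R(y)+\sum_{j\in S}\varphi_j(y)\Big).
\end{equation}
Summing $c_{jk}\le y_k+\varphi_j(y)$ over an optimal matching shows that $v(S)$ is at most the expression in parentheses, for every $y$. To attain equality, take $c^1,c^2$ from Theorem~\ref{thm:intersection} and set $y_k=\max(\{0\}\cup\{c^2_{jk}:jk\in F\})$. Then $R(y)=\max_{I\in\I_2}c^2(I)$. Also $c_{jk}-y_k\le c^1_{jk}$ on $F$, so $\sum_{j\in S}\varphi_j(y)\le\max_{I\in\I_1}c^1(I)$. This proves~\eqref{eq:dual}.

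Let $y$ and $y'$ attain the minimum for $S$ and $T$, and let $y\vee y'$ and $y\wedge y'$ be their coordinatewise maximum and minimum. By the greedy algorithm, $R(y)=\int_0^\infty r(\{k:y_k>\theta\})\,d\theta$, where $r$ is the rank function of $\M$. Submodularity of $r$ gives
\[
R(y\vee y')+R(y\wedge y')\le R(y)+R(y').
\]
Directly from the definition,
\[
\varphi_j(y\vee y')\le\min\{\varphi_j(y),\varphi_j(y')\},\qquad
\varphi_j(y\wedge y')=\max\{\varphi_j(y),\varphi_j(y')\}.
\]
Use $y\vee y'$ for $S\cup T$ and $y\wedge y'$ for $S\cap T$ in~\eqref{eq:dual}. Adding the two bounds gives $v(S\cup T)+v(S\cap T)\le v(S)+v(T)$.
\end{proof}

\section{Improved approximation bound}\label{sec:improved}

The constant $e$ comes from Lemma~\ref{lem:simple}. To improve it, we replace $1+x$ by the increasing function
\[
h(x)=\begin{cases}
e^{x/2}&\text{if }0\le x\le1,\\
\sqrt e\,(1+x)/2&\text{if }x\ge1.
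\end{cases}
\]
Convexity and $\sqrt e<2$ give $e^{s/2}\le1+s$ for $s\in[0,1]$. It follows that $h(x)\le1+x$ for all $x\ge0$.

\begin{lemma}\label{lem:h}
Let $x_1,\dots,x_k\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $1+\sum_t x_t\le\frac2{\sqrt e}\prod_t h(x_t)$.
\item If $k\ge1$ and $x_1+\dots+x_{k-1}\le1$, then $\prod_t h(x_t)\le\sqrt e\cdot\max\{1,\sum_t x_t\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\ln h$ vanishes at $0$ and has derivative $1/\max\{2,1+x\}$. It is therefore concave and subadditive, so $h(\sum_t x_t)\le\prod_t h(x_t)$. Moreover, $h(x)\ge\sqrt e\,(1+x)/2$ for all $x\ge0$, because $e^{(x-1)/2}\ge(1+x)/2$. This proves (i).

For (ii), let $a=x_1+\dots+x_{k-1}$ and $y=\max\{1,a+x_k\}$. The product equals $e^{a/2}h(x_k)$. If $x_k\le1$, then $y\le2$ and the product is at most $\sqrt e\,e^{(y-1)/2}\le\sqrt e\,y$. If $x_k\ge1$, it is at most
\[
\sqrt e\,\frac{(1+a)(1+x_k)}2
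=\sqrt e\,\Big(a+x_k-\frac{(1-a)(x_k-1)}2\Big)\le\sqrt e\,y.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Replace $m$ by $2m$ in the definitions of $N$ and $K$, and change the buying test as follows. For $x=v_i(j\mid X_i)/u_i$, compute a rational number $\beta$ with $h(x)/\rho_i\le\beta\le h(x)$, and accept $j$ if $\beta\ge\rho_i^{\,p_j+1}$. A truncated exponential series gives such a $\beta$ in polynomial time.

A rejected item has $h(x)<\rho_i^{\,p_j+2}$. An accepted item has $h(x)\ge\rho_i^{\,p_j+1}$, and it lies outside $X_i$ because $h(0)=1$. The proofs in Section~\ref{sec:invariants}, with Lemma~\ref{lem:h} in place of Lemma~\ref{lem:simple}, now give
\[
v_i(S)\le\frac2{\sqrt e}\,u_i\,\rho_i^{\,p(S)+2|S|+1}
\qquad\text{and}\qquad
u_i\,\rho_i^{\,p(X_i)}\le\sqrt e\,z_i.
\]
Hence Corollary~\ref{cor:key} holds with the factor $2^Be^{2m+n}$. Since $2\le e$ and $h(x)\le1+x$, the proof of Lemma~\ref{lem:time} applies with the new $K$. If $\opt>0$, the final computation in the proof of Theorem~\ref{thm:main} becomes
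\[
N\sum_i w_id_i\le B\ln2+2m+2n+2nL\le N\ln2+2m+4n+2nL\le(\ln2+\eps)N.\qedhere
\]
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

One ascending auction proves the theorem of~\cite{GHV} with an absolute constant, and it uses the structure of Rado valuations only through submodularity and value queries. We leave two questions open. Can the number of iterations be made independent of $U$, perhaps by scaling the price increment? And for submodular valuations given by value oracles, where between $e/(e-1)$ and $2$ does the best polynomial-time ratio lie?

\end{document}
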